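\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\given}{\,|\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{{\hat\varepsilon}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A projection proof of the location--scale bound\\ for conditional score estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly robust estimation of an average partial effect requires the conditional score of one predictor given the others. Klyne and Shah showed that in a location--scale model, the mean squared error for this score is bounded by a multiple of the sum of three errors: those for the conditional mean, the conditional standard deviation and a univariate score. Their proof controls ratios of mixture densities through exponential moment bounds.

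We give a short, self-contained proof. The score of the estimated residual is the orthogonal projection of the rescaled conditional score onto the functions of that residual, so the theorem follows from Pythagoras' theorem and a Lipschitz bound. The argument gives explicit constants and removes four of the original hypotheses, including sub-Gaussianity of the noise. We also give short proofs of the companion results on known noise distributions, location families and resmoothing.
\end{abstract}

\section{Introduction}\label{sec:intro}

The contribution of a continuous predictor $X$ to a regression function $f(x,z):=\E(Y\given X=x,Z=z)$ is often summarised by the average partial effect $\E[\partial_x f(X,Z)]$. Its efficient influence function involves $f$, the derivative of $f$, and the conditional score
\[
\rho(x,z):=\partial_x\log p(x\given z),
\]
where $p(\cdot\given z)$ is the density of $X$ given $Z=z$ \citep{NS93}. Without structural assumptions, score estimation suffers from the curse of dimensionality \citep{WWY24}.

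\citet{KS}, henceforth KS, address this difficulty through the location--scale model
\begin{equation}\label{eq:model}
X=m(Z)+\sigma(Z)\eps,\qquad \eps\text{ independent of }Z.
\end{equation}
They estimate $m$ and $\sigma$ by regression and apply a univariate score estimator to the standardised residuals $\heps$. Their main theorem, announced in their abstract and stated as KS, Thm.~7, says that the errors of these three steps at worst add, up to a constant factor.

The proof in KS, which is the only one we know of, compares the scores of $\eps$ and $\heps$ point by point. The density of $\heps$ is a mixture, and it appears in a denominator. The resulting ratio is bounded by the exponential of a quadratic in $\eps$ and its score. Integrating this bound takes a theorem on the sub-Gaussianity of Lipschitz scores, a sub-Gaussian assumption on $\eps$, uniform bounds on the regression errors, and tuned H\"older exponents. A second argument bounds the derivative of the score of $\heps$, in order to move the point of evaluation from $\eps$ to $\heps$.

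A different way to handle the score of a mixture is to view it as a conditional expectation. For sums of independent variables this goes back to \citet{Stam59} and \citet{Blachman65}, and the associated least squares identity is the basis of denoising score matching \citep{Vincent11}. For additive Gaussian noise, the best-predictor property has also been combined with a Lipschitz condition on the score; see for example \citet[proof of Thm.~45]{Baliga26}. These ideas are thus established ones. We observe that they apply to the random shift and rescaling caused by estimating $m$ and $\sigma$, and that they then replace the whole argument described above.

\subsection{Our contributions and organisation of the paper}

In Section~\ref{sec:score} we prove an exact decomposition of the score estimation error (Lemma~\ref{lem:proj}). It yields Theorem~\ref{thm:main}, which contains KS, Thm.~7, as well as the known-family result KS, Thm.~6. The complete proof consists of Lemma~\ref{lem:proj} and Appendix~\ref{app:main}, and uses only second moments. The same decomposition gives the result for location families (KS, Thm.~8) with a sharp constant.

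Section~\ref{sec:resmooth} treats the other ingredient of the method of KS, their resmoothing theorem (KS, Thm.~3), which we obtain by a truncation argument. Section~\ref{sec:disc} contains a brief discussion. The proofs of the theorems are in the appendix. They do not appeal to any result of KS.

\subsection{Notation}

The pair $(X,Z)$ takes values in $\R\times\mathcal Z$, for a measurable space $\mathcal Z$, and its distribution is determined by some $P$ in a class $\cP$. All estimates are measurable functions built from training data $D^{(n)}$ that are independent of $(X,Z)$. We suppress dependence on $P$ and $n$, and a prime denotes the derivative in the first argument.

Expectations, densities and independence statements are conditional on $D^{(n)}$, so that estimates may be treated as fixed functions. We write $\|\xi\|:=(\E\xi^2)^{1/2}$, and $\|g\|:=\|g(X,Z)\|$ for a function $g$ on $\R\times\mathcal Z$. The randomness of the training data enters only through the following notation. For non-negative functions $A,A'$ of $D^{(n)}$ and $P$, the statement $A=O_{\cP}(A')$ means that for every $\delta>0$ there are $K,N$ with $\pr_P(A>KA')<\delta$ for all $P\in\cP$ and $n\ge N$.

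\section{Score estimation}\label{sec:score}

Suppose that \eqref{eq:model} holds with $\sigma>0$, and that $\eps$ has a positive, twice differentiable density $p_e$ with score $\rho_e:=p_e'/p_e$. Then $\rho(X,Z)=\rho_e(\eps)/\sigma(Z)$. Given estimates $\hat m$ and $\hat\sigma>0$, let $p_\heps$ and $\rho_\heps:=p_\heps'/p_\heps$ be the density and score of
\[
\heps:=\frac{X-\hat m(Z)}{\hat\sigma(Z)}.
\]
From any estimate $\hat\rho_\heps$ of $\rho_\heps$, KS form the estimator
\begin{equation}\label{eq:est}
\hat\rho(x,z):=\frac1{\hat\sigma(z)}\,\hat\rho_\heps\Big(\frac{x-\hat m(z)}{\hat\sigma(z)}\Big).
\end{equation}
With $u_m:=(\hat m-m)/\sigma$ and $u_\sigma:=(\hat\sigma-\sigma)/\sigma$, the four errors of interest are
\begin{align*}
A_\rho&:=\|\rho-\hat\rho\|^2, & A_\heps&:=\|\rho_\heps(\heps)-\hat\rho_\heps(\heps)\|^2,\\
A_m&:=\|u_m(Z)\|^2, & A_\sigma&:=\|u_\sigma(Z)\|^2.
\end{align*}
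Put $S:=\hat\sigma(Z)/\sigma(Z)$ and $V:=u_m(Z)$, so that $\eps=S\heps+V$. The central object is the rescaled conditional score
\[
T:=\hat\sigma(Z)\rho(X,Z)=S\rho_e(\eps).
\]

\begin{lemma}\label{lem:proj}
If $\|T\|<\infty$, then $p_\heps$ is positive and absolutely continuous, and $\rho_\heps(\heps)=\E(T\given\heps)$. Consequently
\begin{equation}\label{eq:pyth}
\|\hat\sigma\,(\rho-\hat\rho)\|^2=\min_g\|T-g(\heps)\|^2+A_\heps,
\end{equation}
where the minimum is over all measurable $g:\R\to\R$.
\end{lemma}

\begin{proof}
Given $Z$, the residual $\heps$ has density $q(t\given Z):=S\,p_e(St+V)$. Hence $p_\heps(t)=\E\,q(t\given Z)>0$ and $T=q'(\heps\given Z)/q(\heps\given Z)$.\footnote{The formula for $p_\heps$ displayed in KS, Appendix~C, omits the Jacobian $S$. We follow the definition in their Section~4.1, where $p_\heps$ is the density of $\heps$.} In particular $\E\int|q'(t\given Z)|\,dt=\E|T|<\infty$. Fix $a$ with $p_\heps(a)<\infty$ and take expectations in $q(b\given Z)=q(a\given Z)+\int_a^bq'(t\given Z)\,dt$. By Fubini's theorem, $p_\heps$ is absolutely continuous with $p_\heps'(t)=\E\,q'(t\given Z)$ for almost every $t$. For each Borel set $H$, therefore,
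\[
\E[T\ind_H(\heps)]=\E\int_Hq'(t\given Z)\,dt=\int_Hp_\heps'(t)\,dt=\E[\rho_\heps(\heps)\ind_H(\heps)].
\]
Thus $\rho_\heps(\heps)=\E(T\given\heps)$, the orthogonal projection of $T$ onto the square-integrable functions of $\heps$. The left-hand side of \eqref{eq:pyth} is $\|T-\hat\rho_\heps(\heps)\|^2$, so \eqref{eq:pyth} is Pythagoras' theorem. If $\|\hat\rho_\heps(\heps)\|=\infty$, both sides are infinite.
\end{proof}

Because \eqref{eq:pyth} contains a minimum, we need no further information about $\rho_\heps$. Any trial function $g$ gives an upper bound, and we shall take $g=\rho_e$.

\subsection{Estimation for location--scale families}

\begin{theorem}\label{thm:main}
Suppose that for every $P\in\cP$ the setting above holds with $\E\eps=0$ and $\E\eps^2=1$, and that for constants $C,c>0$ not depending on $P$:
\begin{enumerate}[label=(\roman*)]
\item $\sup_t|\rho_e'(t)|\le C$;
\item $\inf_z\sigma(z)\ge c$;
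\item $M:=\sup_z\sigma(z)/\hat\sigma(z)=O_{\cP}(1)$.
\end{enumerate}
Then for every training set with $M<\infty$,
\begin{equation}\label{eq:main}
A_\rho\le\frac{M^2}{c^2}\Big\{C^2(1+M)^2(A_m+A_\sigma)+A_\heps\Big\}.
\end{equation}
In particular,
\begin{equation}\label{eq:rate}
A_\rho=O_{\cP}(A_m+A_\sigma+A_\heps).
\end{equation}
If $\rho_e$ is known and replaces $\hat\rho_\heps$ in \eqref{eq:est}, both conclusions hold with the term $A_\heps$ deleted.
\end{theorem}

KS, Thm.~7, is the conclusion \eqref{eq:rate} under the hypotheses of Theorem~\ref{thm:main} and four more:
\begin{enumerate}[label=(\alph*)]
\item $\eps$ is sub-Gaussian with a parameter $C_\eps$ not depending on $P$;
\item $p_e'$ and $p_e''$ are bounded;
\item $\sup_z|u_m(z)|=O_{\cP}(1)$;
\item $\sup_z|u_\sigma(z)|\le(18\sqrt C\,C_\eps)^{-1}$ with probability tending to one, uniformly over $\cP$.
\end{enumerate}
None of these is needed. Likewise, the last sentence of Theorem~\ref{thm:main} gives KS, Thm.~6, without its hypothesis (c). The logistic and $t_4$ distributions have Lipschitz scores and finite variance, so the theorem also applies to the two heteroscedastic simulation designs that KS note are outside their theory.

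\subsection{Estimation for location families}

If no scale is estimated, $\eps$ need not have any moments.

\begin{theorem}\label{thm:loc}
Suppose that $\sigma\equiv\hat\sigma\equiv1$ and that $\sup_t|\rho_e'(t)|\le C$ for every $P\in\cP$. Then
\[
A_\heps\le A_\rho\le C^2A_m+A_\heps .
\]
In particular, $A_\rho=O_{\cP}(A_m+A_\heps)$.
\end{theorem}

This contains KS, Thm.~8, which also assumes (b) and (c). The constant $C^2$ cannot be reduced. Indeed, if $\eps\sim N(0,1/C)$ and $V\sim N(0,\tau^2)$, then $A_m=\tau^2$ and $T=-C\eps$, so \eqref{eq:pyth} gives
\[
A_\rho-A_\heps=C^2\,\mathrm{Var}(\eps\given\eps-V)=\frac{C^2A_m}{1+C\tau^2},
\]
and $\tau$ may be arbitrarily small.

\section{Resmoothing}\label{sec:resmooth}

We now drop the model \eqref{eq:model} and consider estimation of $f$. Let $W\sim N(0,1)$ be independent of everything else, let $\E_W$ denote expectation over $W$ alone, and write $g_h(x,z):=\E_W\,g(x+hW,z)$. Starting from a possibly discontinuous estimate $\tilde f$, KS use the resmoothed estimate $\hat f:=\tilde f_h$. The relevant errors are
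\[
\tilde A_f:=\|f-\tilde f\|^2,\qquad A_f:=\|f-\hat f\|^2,\qquad E_f:=\|(f-\hat f)'+\rho\,(f-\hat f)\|^2 .
\]

\begin{theorem}\label{thm:resmooth}
Suppose that for constants $C,L$ not depending on $P\in\cP$:
\begin{enumerate}[label=(\roman*)]
\item $B:=\sup_{x,z}|f(x,z)-\tilde f(x,z)|=O_{\cP}(1)$;
\item for almost every $z$, the density $p(\cdot\given z)$ is positive and twice differentiable, with $\sup_x|\rho'(x,z)|\le C$;
\item for almost every $z$, $\sup_x|f''(x,z)|\le\Lambda(z)$, where $\Lambda$ may depend on $P$ and $\|\Lambda(Z)\|\le L$.
\end{enumerate}
Then there is a constant $K$, depending only on $C$, such that whenever $B<\infty$ and $0<h\le1$,
\begin{equation}\label{eq:resmooth}
A_f+h^2E_f\le K\big\{\tilde A_f+(B^2+L^2)h^4\big\}.
\end{equation}
In particular, let $\tilde A_f=O_{\cP}(n^{-\alpha})$ with $\alpha>0$, and let $h=h_0n^{-\gamma}$ with $h_0>0$ and $\gamma\in[\alpha/4,\alpha/2)$. Then $A_f=O_{\cP}(n^{-\alpha})$ and $E_f=O_{\cP}(n^{2\gamma-\alpha})$.
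\end{theorem}

The rate statement is KS, Thm.~3. Its difficulty is that $\hat f$ depends on the error of $\tilde f$ at the shifted point $X+hW$, whereas $\tilde A_f$ measures the error at $X$. KS expand the mean squared error to second order in the shift and bound the remainder. We use instead that, outside an event of probability $O(h^4)$, the shift lowers the density by a factor of at most $e$.

\section{Discussion}\label{sec:disc}

Identity \eqref{eq:pyth} explains why the three errors add. After rescaling by $\hat\sigma$, the error of the univariate score estimator is orthogonal to the loss from summarising $(X,Z)$ by $\heps$. This loss is at most the error made by applying the true score $\rho_e$ to the estimated residual. An unknown noise distribution is therefore no harder to analyse than a known one.

KS use these bounds to verify the conditions of a central limit theorem for the cross-fitted estimator (KS, Thm.~2). They claim no substantial novelty for that step, and we have not revisited it. As in their work, a rate for $A_\heps$ must come from an analysis of the chosen univariate estimator, which may need tail conditions of its own.

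\appendix

\section{Proofs relating to Section~\ref{sec:score}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $P$ and a training set with $M<\infty$, so that $1/S\le M$ and $1/\hat\sigma\le M/c$. We may assume that $A_m=\|V\|^2$ and $A_\sigma=\|S-1\|^2$ are finite.

By (i), $\|\rho_e(\eps)-\rho_e(0)\|\le C\|\eps\|=C$. In particular $p_e'$ is integrable, so $p_e$ has limits at $\pm\infty$. These limits must be zero, whence $\E\rho_e(\eps)=\int p_e'=0$. As the mean is the best constant predictor, $\|\rho_e(\eps)\|\le C$. By independence $\|T\|=\|S\|\,\|\rho_e(\eps)\|<\infty$, and Lemma~\ref{lem:proj} with $g=\rho_e$ gives
\begin{equation}\label{eq:step1}
A_\rho\le\frac{M^2}{c^2}\,\|\hat\sigma\,(\rho-\hat\rho)\|^2\le\frac{M^2}{c^2}\Big\{\|T-\rho_e(\heps)\|^2+A_\heps\Big\}.
\end{equation}
Now
\[
T-\rho_e(\heps)=(S-1)\rho_e(\eps)+\{\rho_e(\eps)-\rho_e(\heps)\},\qquad
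\eps-\heps=\frac{(S-1)\eps+V}{S}.
\]
Since $\eps$ has mean zero and variance one and is independent of $(S,V)$, we have $\|(S-1)\eps+V\|^2=A_\sigma+A_m$. The triangle inequality and (i) then give
\begin{equation}\label{eq:step2}
\|T-\rho_e(\heps)\|\le C\sqrt{A_\sigma}+CM\sqrt{A_m+A_\sigma}\le C(1+M)\sqrt{A_m+A_\sigma}.
\end{equation}
Substituting this in \eqref{eq:step1} proves \eqref{eq:main}, and \eqref{eq:rate} follows from (iii). When $\rho_e$ replaces $\hat\rho_\heps$, we have $\|\hat\sigma\,(\rho-\hat\rho)\|=\|T-\rho_e(\heps)\|$, so the first inequality of \eqref{eq:step1} and \eqref{eq:step2} prove the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loc}}

\begin{proof}
Here $T=\rho_e(\eps)$, which is square-integrable by Lemma~\ref{lem:lip} below. Also $\eps-\heps=V$, so $\|T-\rho_e(\heps)\|^2\le C^2A_m$. Both inequalities now follow from \eqref{eq:pyth}.
\end{proof}

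\section{Proof of Theorem~\ref{thm:resmooth}}

\begin{proof}
Fix $P$ and a training set with $B<\infty$. Put $\Delta:=f-\tilde f$ and $b:=f-f_h$, so that $f-\hat f=b+\Delta_h$. We write $\lesssim$ for an inequality up to a factor depending only on $C$. For \eqref{eq:resmooth} it suffices to bound
\[
N(g):=\|g\|^2+h^2\|g'\|^2+h^2\|\rho g\|^2
\]
at $g=b$ and $g=\Delta_h$. Lemma~\ref{lem:lip}, applied given $Z$, shows that $\E(\rho^2\given Z)\le C$ and $\E(\rho^4\given Z)\le3C^2$. Moreover, if $g(\cdot,z)$ is measurable and bounded in absolute value by a quadratic, then differentiating the Gaussian kernel under the integral gives
\begin{equation}\label{eq:deriv}
h\,g_h'(x,z)=\E_W[Wg(x+hW,z)].
\end{equation}
This applies to both $f$ and $\Delta$.

We begin with $b$. Taylor's theorem gives $f(x+hW,z)=f(x,z)+hWf'(x,z)+r$, where $|r|\le\Lambda(z)h^2W^2/2$. Thus $b=-\E_W r$ and, by \eqref{eq:deriv}, $hb'=-\E_W(Wr)$. Both are at most $\Lambda(z)h^2$ in absolute value. Since $\E(\rho^2\given Z)\le C$ and $h\le1$, we obtain $N(b)\lesssim L^2h^4$.

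Next consider $\Delta_h$. By \eqref{eq:deriv} and the Cauchy--Schwarz inequality, both $\Delta_h^2$ and $(h\Delta_h')^2$ are at most $\E_W\Delta^2(x+hW,z)$. Separating the cases $|h\rho|\le1$ and $|h\rho|>1$ gives $h^2\rho^2\Delta_h^2\le\Delta_h^2+B^2h^4\rho^4$. Hence
\begin{equation}\label{eq:N}
N(\Delta_h)\le3\,\E\Delta^2(X+hW,Z)+3C^2B^2h^4 .
\end{equation}
Let $R:=|hW\rho(X,Z)|+Ch^2W^2/2$. On the event $\{R\le1\}$, inequality \eqref{eq:taylor} gives $p(X\given Z)\le e\,p(X+hW\given Z)$. Integrating over $X$ with $(W,Z)$ held fixed,
\[
\E\big[\Delta^2(X+hW,Z)\ind_{\{R\le1\}}\big]\le e\,\E\int\Delta^2(x+hW,Z)\,p(x+hW\given Z)\,dx=e\tilde A_f .
\]
The event $\{R>1\}$ contributes at most $B^2\,\E R^4\lesssim B^2h^4$. So \eqref{eq:N} gives $N(\Delta_h)\lesssim\tilde A_f+B^2h^4$, which proves \eqref{eq:resmooth}. The rates follow because $h\le1$ for large $n$ and $h^4\le h_0^4n^{-\alpha}$.
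\end{proof}

\section{Auxiliary lemma}

The following known facts are used for Theorems~\ref{thm:loc} and~\ref{thm:resmooth}, but not for Theorem~\ref{thm:main}. The density bound and the moment bound appear in KS, Lem.~5 and Thm.~4. For the exponential bound with this constant see \citet[Thms.~1.1 and~1.2]{AC24} and \citet[Lem.~4]{CKMM25}. Its derivation below is also not new; to our knowledge it is due to \citet{Negrea22}.

\begin{lemma}\label{lem:lip}
Let $\xi$ have a positive, twice differentiable density $p$ on $\R$, whose score $\rho$ satisfies $|\rho'|\le C$. Then for all $x,u\in\R$,
\begin{equation}\label{eq:taylor}
p(x+u)\ge p(x)\exp\{u\rho(x)-Cu^2/2\}.
\end{equation}
Moreover $\E e^{u\rho(\xi)}\le e^{Cu^2/2}$, and $\E\rho^{2k}(\xi)\le C^k(2k-1)!!$ for every integer $k\ge1$.
\end{lemma}

\begin{proof}
Taylor's theorem for $\log p$ gives \eqref{eq:taylor}, and integrating \eqref{eq:taylor} over $x$ gives the exponential bound. In particular, $\rho(\xi)$ has moments of all orders. The locally Lipschitz function $F:=\rho^{2k-1}p$ and its derivative $F'=\{\rho^{2k}+(2k-1)\rho'\rho^{2k-2}\}p$ are therefore both integrable, so $\int F'=0$. Hence $\E\rho^{2k}(\xi)\le(2k-1)C\,\E\rho^{2k-2}(\xi)$, and the moment bound follows by induction.
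\end{proof}

\end{document}
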